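\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Alg}{Algorithm}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Globally Delay Optimal Decentralized Learning for Interference Networks with Renewable Energy, at a Rate Independent of the Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Lau formulated delay minimization for $K$ interfering links, each powered by the grid (AC power) and by a finite renewable store, as a constrained decentralized partially observable Markov decision process (DEC-POMDP). Their guarantee for online learning is almost sure convergence to a KKT point. We give an online algorithm that converges almost surely to the set of \emph{global} optima. Under a regularity condition on the individual links, its expected delay cost per link, averaged over the first $T$ frames, exceeds the global optimum by at most $C/\sqrt T$. The constant $C$ does not depend on $K$, on the strength of the interference, or on the mixing time of the network. A second mode of the algorithm attains the same bound against all history-dependent decentralized policies. Every AC power budget is met in expectation in every frame, and the rate of message passing tends to zero. A lower bound shows that the order $T^{-1/2}$ is optimal. The method is to let each transmitter edit a vanishing fraction of its observations, so that the edited stream has exactly the law of a shared model. The price is computational: the algorithm solves $O(\log T)$ global planning problems.
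\end{abstract}

\section{Introduction}

Power control for delay-sensitive traffic in an interference network is difficult because the power of each transmitter changes the service of the other queues. Renewable energy adds a second queue at each transmitter. In \cite{HL}, Huang and Lau posed this problem as a DEC-POMDP with an average AC power constraint per link and unknown statistics. Their main result \cite[Theorem 1]{HL} states that a two-timescale policy gradient iteration converges almost surely to a KKT point, which is a local optimum if a Hessian is positive definite. Every transmitter broadcasts in every frame, and no rate of convergence is given. Later designs for related wireless problems rely on weak coupling \cite{ZCLL} or on mean field limits \cite{LAD,SZADV}.

Finite-time results are now available in multi-agent reinforcement learning. For constrained problems, they concern stationary points \cite{Lu,FCW} or approximate Nash equilibria \cite{JBH}. For instance, \cite{FCW} bounds a squared stationarity residual and the constraint violation by $O(T^{-1/5})$. For networks with average reward, \cite{QLWL} finds approximate stationary points under a Dobrushin-type bound on the interactions. Under the same kind of bound, \cite{ZMSW} proves global convergence for an objective with strong entropy regularization. Global regret bounds are known for centralized controllers of factored MDPs \cite{OVR,XT} and of MDPs with exogenous inputs \cite{WSSW}, given a planning oracle. They grow with the number of factors or with the size of the joint input space. Three obstacles therefore remain.

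\begin{itemize}
\item \textbf{Local Optima:} The problem is not convex, and decentralized gradient methods can stop at suboptimal points \cite{ZMSW}. Policies with memory are outside the scope of \cite{HL} altogether.
\item \textbf{Growth with the Network Size:} The gradient estimator of \cite{HL} restarts when all links are in a reference state at once. The mean time between restarts is in general exponential in $K$, even without interference. Model-based methods meet a different difficulty. Under strong interference one unexpected transmission can disturb every link, so small estimation errors at $K$ links add up.
\item \textbf{Feasibility during Learning:} A Lagrange multiplier iteration enforces the power budgets only in the limit.
\end{itemize}

In this paper we remove all three obstacles. Theorem~\ref{thm:main} gives global optimality, feasibility in every frame, and an excess cost per link of order $T^{-1/2}$, uniformly over the number of links and the path losses. Theorem~\ref{thm:lower} shows that this order cannot be improved. To our knowledge, no earlier result gives a rate of convergence to the global optimum that is uniform in the network size at arbitrary interference.

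The transmitters do not apply a learned policy to their true states. They run a \emph{shadow network} on \emph{surrogate inputs}, and copy its actions. The surrogates usually equal the true inputs, but their law is exactly that of the model used for planning. An estimation error can then lengthen some real queues, but it cannot spread through the decisions of other links.

Several ingredients have precedents. The exchangeability argument in Lemma~\ref{lem:sur} is the one behind the independence of sequential ranks \cite{BN} and of conformal $p$-values \cite{VGS}. Replacing an agent's type by a surrogate with a prescribed law, so that other agents are unaffected, is the idea of replica--surrogate matching in mechanism design \cite{HKM,RW}. Real systems that follow simulated copies appear in restless bandits with a known model \cite{HXCW}. Biasing the model towards low cost goes back to \cite{KB}, and optimism with doubling epochs is used in \cite{JOA}. What is new here is the use of exact online surrogates to learn a coupled control system, and the resulting bounds that are free of $K$ (Lemmas~\ref{lem:track} and \ref{lem:plan}).

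\section{System Model}

We use the model of \cite{HL}. There are $K\ge2$ links on a band of width $W$, and frames $t=0,1,\dots$ of duration $\tau$. The gradient formula and look-up tables in \cite{HL} are written for finite state spaces, and we make the corresponding conventions explicit.

\subsection{Physical Layer Model}

Let $H_{kl}(t)\ge0$ be the power gain from transmitter $l$ to receiver $k$, \emph{including} the path loss. Let $p_l(t)$ be the radiated power. The interference and the rate of link $k$ are
\begin{equation}\label{eq:rate}
I_k=\sum_{l\ne k}H_{kl}p_l,\qquad
R_k=W\log_2\Big(1+\frac{\xi H_{kk}p_k}{N_0W+I_k}\Big),
\end{equation}
where $N_0>0$ and $\xi\in(0,1]$.

\begin{assumption}[Channel Model]\label{ass:ch}
The gains are independent across pairs $(k,l)$ and i.i.d.\ across frames. Each takes values in a known finite alphabet. Their laws are unknown and may all differ.
\end{assumption}

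\subsection{Data Source and Data Queue Dynamics}

The queue length $Q_k$ lies in $\{0,\dots,N_k^Q\}$. A fractional bit of service is rounded at random. That is, transmitter $k$ draws an independent uniform variable $Z_k(t)\in[0,1)$ and obtains the service $S_k=\lfloor\tau R_k+Z_k\rfloor$. If $A_k(t)$ bits arrive at the end of the frame, then
\begin{equation}\label{eq:Q}
Q_k(t+1)=\min\big\{[Q_k(t)-S_k(t)]^++A_k(t),\,N_k^Q\big\}.
\end{equation}

\subsection{Power Consumption and Energy Queue Dynamics}

An action is a pair $(P_{k,ac},P_{k,e})$ of AC and renewable powers from a finite set that contains the \emph{silent} action $(0,0)$. The radiated power is $p_k=[P_{k,ac}+P_{k,e}-P_{cct}]^+$, where $P_{cct}$ is the circuit power. Energy is counted in integer units. An action is \emph{allowed} if $\tau P_{k,e}$ does not exceed the stored energy $E_k$. If $X_k(t)$ units are harvested, then
\begin{equation}\label{eq:E}
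E_k(t+1)=\min\big\{E_k(t)-\tau P_{k,e}(t)+X_k(t),\,N_k^E\big\}.
\end{equation}

\begin{assumption}[Arrival Model]\label{ass:arr}
The sequences $A_k$ and $X_k$ are i.i.d., with unknown laws. They are independent of each other, across links, and of the gains.
\end{assumption}

We truncate arrivals at the buffer sizes, which does not change the dynamics. The \emph{inputs} of link $k$ are
\[
\mathcal Y_k=\{H_{k1},\dots,H_{kK},A_k,X_k\}.
\]
Let $D$ bound the alphabet size of each single input, and let $N\ge2$ bound the number of radiated power levels of a link. The family of true input laws is $\nu=(\nu_Y)$. A \emph{model} is any family $\mu=(\mu_Y)$ of laws on the same alphabets.

Call $m$ consecutive frames a \emph{refill window} of link $k$ if its arrivals in these frames leave both of its buffers full, whatever the initial contents, the gains, the roundings and the actions.

\begin{assumption}[Per-link Regularity]\label{ass:reg}
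There are $h\ge1$, $m\ge1$ and $\rho>0$ with the following properties.
(i) For $l\ne k$, the alphabet of $H_{kl}$ lies in $[\underline H_{kl},h\underline H_{kl}]$, where $\underline H_{kl}\ge0$ is its least element.
(ii) For each link, $m$ given consecutive frames form a refill window with probability at least $\rho$.
\end{assumption}

Part (i) limits the range of the fading and puts no restriction on the path losses. Part (ii) is a per-link counterpart of the recurrence of the full-buffer reference state in \cite{HL}. It holds for unbounded arrival laws, such as the Poisson models simulated there. It also holds if data arrivals can exceed the largest service and energy arrivals can exceed the largest draw. The algorithm does not need to know $h$, $m$ or $\rho$.

\section{Delay Optimal Power Control}

\subsection{Control Policies and Resource Constraints}

Before acting, transmitter $k$ sees its local state $\chi_k=(H_{k1},\dots,H_{kK},Q_k,E_k)$. At the end of the frame it sees $I_k$, $S_k$, $A_k$ and $X_k$.

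\begin{Def}[Decentralized Policies]
A \emph{memoryless policy} $\Theta=(\Theta_k)$ assigns to each local state $\chi_k$ a distribution on the allowed actions, and the links randomize independently. A \emph{causal policy} lets the action of link $k$ be any function of all its observations so far and of a random seed shared by the links.
\end{Def}

The memoryless policies form a compact set, which contains the parameterized families of \cite{HL}. A policy is \emph{feasible} if
\begin{equation}\label{eq:budget}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E P_{k,ac}(t)\le P_k^0\qquad\text{for all }k,
\end{equation}
where $P_k^0\ge0$ is the budget of link $k$.

\subsection{Problem Formulation}

The cost of link $k$ in \cite{HL} is $\beta_kf(Q_k)$ with $f$ nondecreasing, which covers mean delay and queue outage. After a common affine normalization, we write it as a nondecreasing function $c_k(Q_k)\in[0,1]$. The cost of a policy is
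\begin{equation}\label{eq:cost}
\limsup_{T\to\infty}\frac1{KT}\sum_{t<T}\sum_k\E c_k(Q_k(t)).
\end{equation}

\begin{Prob}[DEC-POMDP of \cite{HL}]\label{prob:S}
Minimize \eqref{eq:cost} over feasible memoryless policies. The optimal value is $J_{\rm S}^*$.
\end{Prob}

\begin{Prob}[DEC-POMDP with Unrestricted Memory]\label{prob:C}
Minimize \eqref{eq:cost} over initial states and feasible causal policies. The infimum is $J_{\rm C}^*\le J_{\rm S}^*$.
\end{Prob}

By Assumption~\ref{ass:reg}(ii), the state in which all buffers are full is reachable from every state. Hence every memoryless policy is unichain, and Problem~\ref{prob:S} does not depend on the initial state.

Let $L=\max_{k,q}\,(c_k(q+1)-c_k(q))$. Our bounds use only the constants
\begin{equation}\label{eq:const}
\vartheta=\frac m\rho,\qquad \kappa=\frac{L\tau W}{\ln2},\qquad
\Gamma=\vartheta(3+\kappa h),\qquad B=\sqrt{D+\ln N}.
\end{equation}

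\section{Decentralized Solution for DEC-POMDP}

The algorithm has a mode S for Problem~\ref{prob:S} and a mode C for Problem~\ref{prob:C}. We write $J^*$ for the corresponding optimal value. The transmitters share a random seed and know the system parameters other than $\nu$.

\subsection{Online Learning with Surrogate Inputs}

We first describe what the transmitters plan.

\begin{Def}[Plans]
An \emph{$M$-frame plan} $\pi$ is a distribution on the finite set of pairs consisting of an initial state of all buffers and a deterministic causal policy for $M$ frames. Let $J(\pi,\mu)$ be its expected cost per link and frame when the inputs have laws $\mu$. In mode C, the pair $(\pi,\mu)$ is \emph{admissible} if, under $\pi$ and $\mu$, we have $\E P_{k,ac}(t)\le P_k^0$ for all $k$ and all $t<M$. In mode S, the plan must in addition follow a memoryless policy $\Theta$, starting from a distribution $\varpi$ of the buffers that is invariant under $\Theta$ and $\mu$.
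\end{Def}

\begin{Lem}[Optimal Plans]\label{lem:bench}
In either mode and for every $M$, the admissible pairs form a compact set on which $J$ is continuous. There is an admissible pair $(\pi^*,\nu)$ with $J(\pi^*,\nu)\le J^*$.
\end{Lem}
\begin{IEEEproof}
See Appendix~\ref{app:bench}.
\end{IEEEproof}

Next we turn an input with an unknown law into one with a prescribed law. Let $Y_1,Y_2,\dots$ be successive values of an input $Y$. Let $F_i$ be the empirical law of $Y_1,\dots,Y_i$, \emph{including the current value}. Using fresh private randomness, define the surrogate by
\begin{equation}\label{eq:sur}
\wt Y_i=\begin{cases}
Y_i&\text{with probability }\min\{1,\mu_Y(Y_i)/F_i(Y_i)\},\\
\text{a draw from }[\mu_Y-F_i]^+\text{, normalized}&\text{otherwise.}
\end{cases}
\end{equation}
We write $\TV$ for total variation distance.

\begin{Lem}[Exact Law of the Surrogates]\label{lem:sur}
For every true law $\nu_Y$, the variables $\wt Y_1,\wt Y_2,\dots$ are i.i.d.\ with law $\mu_Y$. The pair $(Y_i,\wt Y_i)$ is independent of $(\wt Y_1,\dots,\wt Y_{i-1})$, and
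\begin{equation}\label{eq:mis}
\Pr\{\wt Y_i\ne Y_i\}\le\TV(\mu_Y,\nu_Y)+\tfrac12\sqrt{D/i}.
\end{equation}
\end{Lem}
\begin{IEEEproof}
See Appendix~\ref{app:sur}.
\end{IEEEproof}

We also need a distance between models in which the estimation error does not grow with $K$. Let $\mathcal W$ consist of the following arrays of weights on the inputs, where unlisted weights are zero:
\begin{itemize}
\item[(W1)] weight $1/3$ on each of $H_{kk}$, $A_k$ and $X_k$, for all $k$;
\item[(W2)] weight $1/(K-1)$ on each $H_{kl}$ with $l\ne k$;
\item[(W3)] one array for each vector $p$ of radiated power levels, with the following weight on $H_{kl}$, $l\ne k$:
\[
w_{kl}(p)=\frac{\underline H_{kl}\,p_l}{N_0W+\sum_{l'\ne k}\underline H_{kl'}\,p_{l'}} .
\]
\end{itemize}
In every array, the weights on $\mathcal Y_k$ sum to at most one. Define
\begin{equation}\label{eq:d}
d(\mu,\mu')=\max_{w\in\mathcal W}\frac1K\sum_k\sum_{Y\in\mathcal Y_k}w_Y\TV(\mu_Y,\mu'_Y).
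\end{equation}
This is a metric, because (W1) and (W2) together give positive weight to every input.

\begin{Alg}[Online Learning with a Shadow Network]\label{alg}
All links are silent in frame $0$. Epoch $j=0,1,\dots$ consists of the frames $n,\dots,2n-1$, where $n=2^j$. It is divided into blocks of $M=2^{\lfloor j/2\rfloor}$ frames. Put $\varepsilon_j=B/\sqrt n$. Quantities of the shadow network carry a tilde.
\begin{itemize}
\item \textbf{Step 1, Exchange of Histograms:} At the start of the epoch, each transmitter broadcasts the empirical laws of its inputs over frames $0,\dots,n-1$. These form the model $\hat\nu_j$.

\item \textbf{Step 2, Planning:} With a common rule for ties, each transmitter finds an admissible pair $(\pi_j,\mu_j)$ of an $M$-frame plan and a model that minimizes
\begin{equation}\label{eq:planner}
J(\pi,\mu)+\varepsilon_j\exp\big(d(\mu,\hat\nu_j)/\varepsilon_j\big).
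\end{equation}
It restarts \eqref{eq:sur} for each of its inputs, with target $\mu_j$ and with samples from this epoch only.

\item \textbf{Step 3, Start of a Block:} Using fresh shared randomness, the transmitters draw an initial state and a policy from $\pi_j$. They set the shadow buffers $(\wt Q_k,\wt E_k)$ to this state.

\item \textbf{Step 4, Power Allocation:} In each frame, transmitter $k$ forms the surrogates of its gains and applies the policy to its shadow observations. It executes the resulting shadow action if its real battery allows it. Otherwise it stays silent.

\item \textbf{Step 5, Corrections and Shadow Update:} Transmitter $l$ sends the \emph{correction} $(p_l,\wt p_l)$ to transmitter $k$ if $p_l\ne\wt p_l$, or at the request of $k$ if $H_{kl}\ne\wt H_{kl}$. Transmitter $k$ can then compute
\begin{equation}\label{eq:corr}
\wt I_k=I_k+\sum_{l\ne k}\big(\wt H_{kl}\wt p_l-H_{kl}p_l\big),
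\end{equation}
since all the other terms vanish. It updates its shadow buffers by \eqref{eq:rate}--\eqref{eq:E}, using the shadow action, $\wt I_k$, the surrogate inputs and the real rounding variable $Z_k$.
\end{itemize}
\end{Alg}

\subsection{Convergence Analysis}

The main estimate compares the real network with its shadow.

\begin{Lem}[Tracking]\label{lem:track}
Condition on the history before epoch $j$. Number the frames of the epoch $i=1,\dots,n$, and put $\delta_i=d(\mu_j,\nu)+\frac12\sqrt{D/i}$. The blocks of the shadow network are independent, and each has exactly the law of the plan $\pi_j$ under the model $\mu_j$. For each block $\mathcal B$,
\begin{equation}\label{eq:track}
\frac1K\sum_k\sum_{i\in\mathcal B}\E\big[c_k(Q_k(i))-c_k(\wt Q_k(i))\big]^+\le\vartheta+\Gamma\sum_{i\in\mathcal B}\delta_i .
\end{equation}
The expected number of corrections in $\mathcal B$, averaged over ordered pairs of links, is at most $\vartheta+4\vartheta\sum_{i\in\mathcal B}\delta_i$.
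\end{Lem}
\begin{IEEEproof}
See Appendix~\ref{app:track}.
\end{IEEEproof}

\begin{Rem}[Role of the Surrogates]
No such bound holds for a plan applied directly to the true inputs. Suppose that half of the links transmit only at a direct gain that has probability $0$ under $\mu$ and $\delta$ under $\nu$, and that each of them jams the whole other half. Then $d(\mu,\nu)\le\delta$. Yet the other half is never jammed under $\mu$, and it is jammed with probability $1-(1-\delta)^{K/2}$ under $\nu$.
\end{Rem}

The next lemma controls the output of Step 2.

\begin{Lem}[Planning Error]\label{lem:plan}
In every epoch,
\begin{align}
\E\big[J(\pi_j,\mu_j)+\Gamma d(\mu_j,\nu)\big]&\le J^*+9\,\varepsilon_j\Gamma\ln\Gamma,\label{eq:p1}\\
\E\,[J(\pi_j,\mu_j)-J^*]^+&\le e^3\varepsilon_j,\label{eq:p2}\\
\E\, d(\mu_j,\nu)&\le\varepsilon_j\big(3+\ln(\sqrt n+e^3)\big).\label{eq:p3}
\end{align}
\end{Lem}
\begin{IEEEproof}
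See Appendix~\ref{app:plan}.
\end{IEEEproof}

Together these lemmas give the main result.

\begin{Thm}[Global Convergence of Algorithm~\ref{alg}]\label{thm:main}
Let Assumptions~\ref{ass:ch}--\ref{ass:reg} hold. For every $K$, all path losses and every initial state, Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(a)] \emph{Rate.} For every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1{KT}\sum_{t<T}\sum_k\E c_k(Q_k(t))\le J^*+40\,\Gamma\ln\Gamma\,\sqrt{\frac{D+\ln N}{T}} .
\end{equation}
\item[(b)] \emph{Feasibility.} $\E P_{k,ac}(t)\le P_k^0$ for every link $k$ and every frame $t$.
\item[(c)] \emph{Policies.} In mode S, the distance from the policy $\Theta^{(j)}$ of epoch $j$ to the set of global optima of Problem~\ref{prob:S} tends to zero almost surely.
\item[(d)] \emph{Sample paths.} Almost surely,
\[
\limsup_{T\to\infty}\frac1{KT}\sum_{t<T}\sum_kc_k(Q_k(t))\le J^*,\qquad
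\limsup_{T\to\infty}\frac1T\sum_{t<T}P_{k,ac}(t)\le P_k^0\quad\text{for all }k.
\]
\item[(e)] \emph{Messages.} For $T\ge2$, the expected number of corrections in the first $T$ frames, averaged over ordered pairs of links, is $O(\vartheta B\sqrt T\ln T)$ with an absolute constant. Histograms are broadcast at most $1+\log_2T$ times.
\end{itemize}
\end{Thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{Rem}[Comparison with \cite{HL}]
Part (c) replaces a KKT point by a global optimum, with no Hessian condition or constraint qualification. The proofs of (b) and (c) use Assumption~\ref{ass:reg} only to ensure that memoryless policies are unichain. By (a), an excess cost of $\epsilon$ per link is reached after $O(\epsilon^{-2})$ frames in a network of any size, although $K(K+2)$ laws are unknown. The bound has no Slater constant, and zero budgets are allowed.
\end{Rem}

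\begin{Rem}[Requirements of the Algorithm]
Unlike the iteration in \cite{HL}, Algorithm~\ref{alg} uses a shared seed, the known system parameters of all links, and every coordinate of the local channel state. Step 2 is a nonconvex global optimization, and we do not claim that it can be solved in time polynomial in $K$. It may be solved inexactly. If it always returns an admissible pair within $\zeta$ of the minimum, then $\zeta$ is added to the right side of \eqref{eq:opt} below. Hence (a) holds with an extra term $\zeta$, and (b) is unchanged.
\end{Rem}

\section{Optimality of the Convergence Rate}

The order in \eqref{eq:main} cannot be improved, even with unlimited computation and unlimited messages between frames.

\begin{Thm}[Lower Bound]\label{thm:lower}
For every even $K$ and every $T\ge1$, there is a finite family of networks that differ only in $\nu$, have $D=N=\vartheta=2$, $h=1$ and $\kappa<1$, and satisfy the following. Consider any algorithm in which each action depends only on shared randomness, the entire past of the network and the current local state. On some network of the family, started with full buffers,
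\[
\frac1{KT}\sum_{t<T}\sum_k\E c_k(Q_k(t))\ge J_{\rm S}^*+\frac1{250\sqrt T}.
\]
\end{Thm}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Since $J_{\rm C}^*\le J_{\rm S}^*$, the lower bound applies to both problems.

\section{Conclusion}

The global optimum of the DEC-POMDP of \cite{HL} can be learned online with an excess cost per link of order $T^{-1/2}$. This order is optimal. The constant is independent of the size of the network and of the strength of the interference, and the AC budgets hold in expectation throughout learning. These results bound learning time and signaling, but not computation. We have not treated the non-cooperative game in \cite{HL}.

\appendices

\section{Proof of Lemma~\ref{lem:bench}}\label{app:bench}

Expected costs and powers over $M$ frames are polynomials in $(\pi,\mu)$. In mode S, the plan and the invariance equations are polynomial in $(\Theta,\varpi,\mu)$. All these variables range over products of simplices, and the constraints are closed. This gives compactness and continuity.

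In mode S, each $\Theta$ has a unique invariant distribution under $\nu$, and its long-run averages are expectations under that distribution. Thus the admissible triples $(\Theta,\varpi,\nu)$ correspond exactly to the feasible policies of Problem~\ref{prob:S}, with the same cost. Permanent silence is feasible, so the minimum $J_{\rm S}^*$ is attained.

In mode C, take a feasible causal policy with cost $J'$. Given the seed and the history before frame $s$, its continuation is a deterministic causal policy from a given state, and the future inputs and roundings are independent of the conditioning. So frames $s,\dots,s+M-1$ have the law of some plan $\pi^s$ under $\nu$. Let $\pi'$ be a limit point of $u^{-1}\sum_{s<u}\pi^s$ as $u\to\infty$. Its expected AC power for link $k$ in frame $t<M$ is a limit point of $u^{-1}\sum_{s<u}\E P_{k,ac}(s+t)$. By \eqref{eq:budget}, this is at most $P_k^0$. In the same way $J(\pi',\nu)\le J'$. Now let $J'$ decrease to $J_{\rm C}^*$ and take a limit point again.

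\section{Proof of Lemma~\ref{lem:sur}}\label{app:sur}

By exchangeability, $\Pr\{Y_i=y\mid F_i\}=F_i(y)$. Given $F_i$, the second case of \eqref{eq:sur} therefore occurs with probability
\[
\sum_y[F_i(y)-\mu_Y(y)]^+=\TV(F_i,\mu_Y),
\]
which is also the total mass of $[\mu_Y-F_i]^+$. Hence
\[
\Pr\{\wt Y_i=y\mid F_i\}=\min\{F_i(y),\mu_Y(y)\}+[\mu_Y(y)-F_i(y)]^+=\mu_Y(y).
\]
So $\wt Y_i$ has law $\mu_Y$ and is independent of $F_i$.

We show by induction that $F_i,\wt Y_1,\dots,\wt Y_i$ are mutually independent. The case $i=1$ has just been proved. For $i>1$, the triple $(F_i,Y_i,\wt Y_i)$ is a function of $F_{i-1}$, the fresh sample $Y_i$ and fresh randomness. By the induction hypothesis, it is independent of $(\wt Y_1,\dots,\wt Y_{i-1})$. Since $F_i$ and $\wt Y_i$ are independent, the induction is complete. This proves both independence claims.

Finally, $\Pr\{\wt Y_i\ne Y_i\}\le\E\TV(F_i,\mu_Y)$, and
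\begin{equation}\label{eq:emp}
\E\TV(F_i,\nu_Y)\le\frac12\sum_y\sqrt{\nu_Y(y)/i}\le\frac12\sqrt{D/i}.
\end{equation}
The triangle inequality gives \eqref{eq:mis}.

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}

Under the conditioning, $(\pi_j,\mu_j)$ is fixed. The sequences $(Y_i,\wt Y_i)_i$ of different inputs are independent of each other, of the rounding variables and of the draws in Step 3. By \eqref{eq:corr}, $\wt I_k=\sum_{l\ne k}\wt H_{kl}\wt p_l$. The shadow network thus obeys \eqref{eq:rate}--\eqref{eq:E} with the surrogate inputs, regardless of the real buffers. The first claim follows from Lemma~\ref{lem:sur}.

\emph{1) Errors in one frame.} Let $\phi_k(i)$ be the indicator that at least one of $H_{kk},A_k,X_k$ differs from its surrogate in frame $i$. By \eqref{eq:mis} and (W1),
\begin{equation}\label{eq:phi}
\frac1K\sum_k\E\phi_k(i)\le3\delta_i .
\end{equation}

Let $R_k^\circ$ be the rate \eqref{eq:rate} computed from the shadow signal $\wt H_{kk}\wt p_k$ and the real interference $I_k$. In frame $i$, put
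\[
\Delta_k(i)=\big[\wt S_k-\lfloor\tau R_k^\circ+Z_k\rfloor\big]^+ .
\]
The variable $\lfloor x+Z_k\rfloor$ is nondecreasing in $x$ and has mean $x$. So the average of $\Delta_k(i)$ over $Z_k(i)$ is $\tau[\wt R_k-R_k^\circ]^+$. For $s\ge0$ and $0<a\le b$, we have
\[
\ln(1+s/a)-\ln(1+s/b)\le\ln(b/a)\le(b-a)/a .
\]
Step 4 ensures that $p_l\le\wt p_l$ for all $l$. With Assumption~\ref{ass:reg}(i), this gives
\begin{equation}\label{eq:rel}
L\tau[\wt R_k-R_k^\circ]^+\le\kappa\,\frac{[I_k-\wt I_k]^+}{N_0W+\wt I_k}
\le\kappa h\sum_{l\ne k}w_{kl}(\wt p)\,\mathbf 1\{H_{kl}\ne\wt H_{kl}\}.
\end{equation}

The weight $w_{kl}(\wt p(i))$ involves only the shadow powers of links other than $k$. These are functions of the draw in Step 3, earlier surrogates and roundings, and the current surrogate gains of those other links. By Lemma~\ref{lem:sur} and independence across inputs, this whole collection is independent of $(H_{kl}(i),\wt H_{kl}(i))$. When taking expectations in \eqref{eq:rel}, we may therefore replace each indicator by its bound \eqref{eq:mis}. Every realization of the array $w(\wt p(i))$ belongs to $\mathcal W$, so
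\begin{equation}\label{eq:Delta}
\frac LK\sum_k\E\Delta_k(i)\le\kappa h\,\delta_i .
\end{equation}

\emph{2) Duration of an error.} Let $G_k(a,t)$ be the indicator that frames $a,\dots,t-1$ contain no refill window for the real arrivals of link $k$. Splitting these frames into disjoint groups of $m$ gives
\begin{equation}\label{eq:G}
\sum_{t\ge a}\E G_k(a,t)\le\sum_{u\ge0}(1-\rho)^{\lfloor u/m\rfloor}=\vartheta .
\end{equation}
Let $a$ be the first frame of $\mathcal B$. We claim that for $t\in\mathcal B$,
\begin{equation}\label{eq:path}
\big[c_k(Q_k(t))-c_k(\wt Q_k(t))\big]^+\le G_k(a,t)+\sum_{i=a}^{t-1}\big(\phi_k(i)+L\Delta_k(i)\big)G_k(i+1,t).
\end{equation}
The left side is at most one, so assume that $G_k(a,t)=0$. Let $s-m,\dots,s-1$ be the last refill window within $a,\dots,t-1$. Then $G_k(i+1,t)=1$ for $s-m\le i<t$. If $\phi_k(i)=1$ for one of these $i$, the claim holds.

Otherwise, the real and shadow arrivals agree on the window. Both copies of link $k$ then have full buffers at frame $s$. By induction on the frame, their batteries agree up to frame $t$, and so do their actions. Their direct gains agree in frames $s,\dots,t-1$, so $[\wt S_k(i)-S_k(i)]^+=\Delta_k(i)$ in these frames. The right side of \eqref{eq:Q} is nondecreasing and $1$-Lipschitz in $Q_k-S_k$. Hence
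\[
[Q_k(t)-\wt Q_k(t)]^+\le\sum_{i=s}^{t-1}\Delta_k(i),
\]
and \eqref{eq:path} follows from the monotonicity of $c_k$ and the definition of $L$.

The variable $G_k(i+1,t)$ depends only on real arrivals after frame $i$. It is thus independent of $\phi_k(i)$ and $\Delta_k(i)$. Take expectations in \eqref{eq:path}, sum over $t$ using \eqref{eq:G}, and apply \eqref{eq:phi} and \eqref{eq:Delta}. This proves \eqref{eq:track}.

\emph{3) Corrections.} The same argument bounds $\mathbf 1\{p_k(t)\ne\wt p_k(t)\}$ by the right side of \eqref{eq:path} without the terms $L\Delta_k(i)$. These events cause at most $\vartheta+3\vartheta\sum_{i\in\mathcal B}\delta_i$ expected corrections per ordered pair, on average. By \eqref{eq:mis} and (W2), mismatched cross gains cause at most $\sum_{i\in\mathcal B}\delta_i$ more. Since $\vartheta\ge1$, the last claim follows.

\section{Proof of Lemma~\ref{lem:plan}}\label{app:plan}

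We use the bounded differences inequality \cite{McD} in the following form. If $g$ is a function of $u$ independent variables, and changing one of them changes $g$ by at most $c$, then $\E e^{\lambda(g-\E g)}\le e^{\lambda^2uc^2/8}$ for all $\lambda>0$.

For $w\in\mathcal W$, let $g_w$ be the weighted average in \eqref{eq:d} for the pair $(\hat\nu_j,\nu)$. By \eqref{eq:emp}, $\E g_w\le\frac12\sqrt{D/n}$. Moreover, $g_w$ is a function of $Kn$ independent vectors, one for the inputs of each link in each frame. Changing one vector changes $g_w$ by at most $1/(Kn)$. We also have $|\mathcal W|\le N^K+2\le N^{2K}$. For $\lambda=BK\sqrt n$, it follows that
\[
\E e^{\lambda d(\hat\nu_j,\nu)}\le\sum_{w\in\mathcal W}\E e^{\lambda g_w}
\le\exp\Big(2K\ln N+\frac{KB\sqrt D}2+\frac{KB^2}8\Big)\le e^{3KB^2}.
\]
Put $x_0=d(\hat\nu_j,\nu)/\varepsilon_j$. Since $\lambda/(KB^2)=1/\varepsilon_j$ and $KB^2\ge1$, Jensen's inequality gives
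\begin{equation}\label{eq:x0}
\E e^{x_0}\le e^3,\qquad \E x_0\le3 .
\end{equation}

Put $x=d(\mu_j,\hat\nu_j)/\varepsilon_j$, so that $d(\mu_j,\nu)\le\varepsilon_j(x+x_0)$. Comparing the minimizer of \eqref{eq:planner} with the pair in Lemma~\ref{lem:bench} gives
\begin{equation}\label{eq:opt}
J(\pi_j,\mu_j)+\varepsilon_je^x\le J^*+\varepsilon_je^{x_0}.
\end{equation}
This implies \eqref{eq:p2}.

Costs lie in $[0,1]$ and $1/\varepsilon_j\le\sqrt n$, so \eqref{eq:opt} also gives $e^x\le\sqrt n+e^{x_0}$. Then \eqref{eq:p3} follows from \eqref{eq:x0} and Jensen's inequality.

Finally, $\Gamma x-e^x\le\Gamma\ln\Gamma-\Gamma$ for all $x$. By \eqref{eq:opt},
\[
J(\pi_j,\mu_j)+\Gamma d(\mu_j,\nu)\le J^*+\varepsilon_j\big(e^{x_0}+\Gamma x_0+\Gamma\ln\Gamma-\Gamma\big).
\]
The bracket has expectation at most $e^3+2\Gamma+\Gamma\ln\Gamma$. This is at most $9\Gamma\ln\Gamma$ because $\Gamma\ge3$, which proves \eqref{eq:p1}.

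\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Part (a).} By Lemma~\ref{lem:track} and \eqref{eq:p1}, the expected total cost per link in a block $\mathcal B$ of epoch $j$ is at most
\[
MJ^*+9M\varepsilon_j\Gamma\ln\Gamma+\vartheta+\frac\Gamma2\sum_{i\in\mathcal B}\sqrt{D/i}.
\]
The epoch has $n/M\le\sqrt{2n}$ blocks. Summed over any set of them, the terms after $MJ^*$ are at most
\[
9B\sqrt n\,\Gamma\ln\Gamma+\vartheta\sqrt{2n}+\Gamma\sqrt{Dn}\le11B\sqrt n\,\Gamma\ln\Gamma .
\]
The sum of $\sqrt n$ over the powers of two $n\le T$ is at most $3.42\sqrt T$. Frame $0$ and the last incomplete block contain at most $2\sqrt T$ frames, each of cost at most one. The total excess over $TJ^*$ is therefore at most $40B\sqrt T\,\Gamma\ln\Gamma$.

\emph{Part (b).} By Step 4, $P_{k,ac}(t)\le\wt P_{k,ac}(t)$. Given the history before the epoch, each shadow block has the law of $\pi_j$ under $\mu_j$. This pair is admissible, so the conditional expectation of $\wt P_{k,ac}(t)$ is at most $P_k^0$.

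\emph{Part (c).} The right sides of \eqref{eq:p2} and \eqref{eq:p3} are summable in $j$. Hence, almost surely,
\begin{equation}\label{eq:as}
\mu_j\to\nu,\qquad\limsup_{j\to\infty}J(\pi_j,\mu_j)\le J^* .
\end{equation}
On this event, let $(\Theta,\varpi)$ be any limit point of the policies and invariant distributions chosen in Step 2. Admissibility is a closed condition, so $(\Theta,\varpi,\nu)$ is admissible. Its cost is at most $J_{\rm S}^*$. By the correspondence in Appendix~\ref{app:bench}, $\Theta$ is a global optimum of Problem~\ref{prob:S}. The claim follows by compactness.

\emph{Part (d).} Let $V_j$ be the sum of $K^{-1}[c_k(Q_k)-c_k(\wt Q_k)]^+$ over all links and all frames of epoch $j$. By \eqref{eq:track} and \eqref{eq:p3}, $\E V_j=O((j+1)2^{j/2})$. So $\sum_j2^{-j}V_j<\infty$ almost surely. Up to time $T$, the total real cost per link thus exceeds the total shadow cost per link by at most $o(T)$.

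Given the history before an epoch, the total shadow costs per link of its blocks are i.i.d.\ in $[0,M]$, with mean $MJ(\pi_j,\mu_j)$. Their variances sum to at most $nM\le n^{3/2}$. By Kolmogorov's maximal inequality, the probability that some partial sum deviates from its mean by more than $n^{7/8}$ is at most $n^{-1/4}$. This is summable over the epochs. The Borel--Cantelli lemma and \eqref{eq:as} now give the first inequality, since an incomplete block has at most $\sqrt T$ frames. The same argument applies to the bounded variables $\wt P_{k,ac}\ge P_{k,ac}$ and gives the second inequality.

\emph{Part (e).} By Lemma~\ref{lem:track} and \eqref{eq:p3}, epoch $j$ contributes at most
\[
\vartheta\sqrt{2n}+4\vartheta\Big(B\sqrt n\,\big(3+\ln(\sqrt n+e^3)\big)+\sqrt{Dn}\Big)
\]
expected corrections per ordered pair, on average. Sum over the at most $1+\log_2T$ epochs with $n\le T$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

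\emph{1) The networks.} Take $\tau W=N_0W=\xi=1$, with no circuit power and no battery. The AC power levels are $0$ and $1$, and the budgets are $1$. Let $N_k^Q=2$ and $c_k(q)=q/2$, and let $A_k$ be uniform on $\{1,2\}$. A frame with $A_k=2$ is a refill window, so we may take $\vartheta=2$. Also $\kappa=1/(2\ln2)$.

Group the links into pairs. The cross gains are $99$ within a pair and $0$ between pairs. The direct gains take the values $0$ and $3$. Put
\[
\epsilon=\frac1{20\sqrt T},\qquad\theta_\pm=\frac34\pm\epsilon\in[0.7,0.8].
\]
In each pair, the direct gain equals $3$ with probability $\theta_+$ for the \emph{better} link and with probability $\theta_-$ for the other. The family consists of all $2^{K/2}$ choices of the better links.

\emph{2) One frame.} A link that transmits with direct gain $3$ gets $S_k=2$ if its partner is silent. If its partner transmits, it gets $S_k\ge1$ with probability $\log_21.03<0.05$. In all other cases $S_k=0$.

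Queues are never empty. Hence $2-Q_k(t+1)\le\mathbf 1\{A_k(t)=1,\ S_k(t)\ge1\}$, with equality when $S_k(t)\in\{0,2\}$. Let $s$ be the expected number of links of a given pair with $S_k(t)\ge1$. The expected cost per link of that pair in frame $t+1$ is then at least $1-s/8$. Letting only the better links transmit gives equality with $s=\theta_+$. So
\[
J_{\rm S}^*\le1-\theta_+/8 .
\]

Now condition on the past and on the randomness of the algorithm. This determines which links of the pair would transmit on seeing the gain $3$. Call the decision \emph{correct} if this set consists of the better link alone. If both links would transmit, then
\[
s\le\theta_++\theta_--1.9\,\theta_+\theta_-<0.44<\theta_- .
\]
If neither would, or only the worse link would, then $s\le\theta_-$. So $s\le\theta_+$ in all cases, and an incorrect decision raises the expected cost per link of the pair at least $\epsilon/4$ above $1-\theta_+/8$.

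\emph{3) Testing.} Choose the better links independently and uniformly. Fix a pair, and fix the choices in all other pairs. The relative entropy between Bernoulli laws with parameters $a$ and $b$ is at most $(a-b)^2/(b(1-b))$. The two possible laws of the inputs in the first $T$ frames therefore have relative entropy at most
\[
2T\,\frac{(2\epsilon)^2}{0.16}=\frac18 .
\]
By Pinsker's inequality, their total variation distance is at most $1/4$. Each decision is a function of these inputs and of independent randomness, so it is incorrect with probability at least $3/8$.

Averaged over the family, the expected cost per link in each frame $1,\dots,T-1$ thus exceeds $J_{\rm S}^*$ by at least $3\epsilon/32$. The same holds in frame $0$, where the cost is $1$. Since $3\epsilon/32>1/(250\sqrt T)$, some network of the family satisfies the claim.

\end{document}
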